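# Semidefinite Representability of the Worst-Case Regret in Linear Estimation over an Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract**—A deterministic vector $x$ satisfying $x^*Tx\le L^2$ is to be estimated linearly from $y=Hx+w$, where $H$ has full column rank and the noise has covariance $C_w\succ0$. For every weighting $T\succ0$, the worst-case mean-squared error (MSE) is a semidefinite representable function of the estimator. We ask whether this remains true of the worst-case *regret*, in which the MSE of the best linear estimator that knows $x$ is subtracted. Let $Q=H^*C_w^{-1}H$. If $I$, $Q$, $T$ are linearly dependent, we give an explicit representation. If every nontrivial real linear combination of them has rank at least 19, we prove that there is no representation of any size, for real or complex data. In particular, a rule $T=\varphi(Q)$ yields a representable regret in every model if and only if $\varphi$ is affine. Under the same rank condition, the size needed on any fixed neighborhood of the least-squares estimator tends to infinity as the noise vanishes. Minimal ranks from 1 to 18 are not classified.

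**Index Terms**—Linear estimation, minimax regret, semidefinite programming, spectrahedral shadows, sums of squares.

## I. INTRODUCTION

Robust estimators for the linear model $y=Hx+w$ are often designed by semidefinite programming. One writes the statement "the worst-case loss of the estimator $\hat x=Gy$ is at most $\tau$" as a linear matrix inequality (LMI) in $G$, $\tau$, and auxiliary variables. Such a *semidefinite representation* [1] can then be combined with constraints on $G$, with penalties, or with other criteria. When $x$ lies in an ellipsoid $x^*Tx\le L^2$, the worst-case MSE has a representation of this kind for every $T$ [2].

Eldar, Ben-Tal, and Nemirovski [3] proposed to minimize instead the worst-case regret with respect to a linear estimator that knows $x$. For $T$ commuting with $Q=H^*C_w^{-1}H$, they reduced the design to a convex problem with infinitely many constraints. They obtained explicit solutions for two weightings, $T=Q$ and $T=I$. LMIs also arise for regret criteria with uncertain covariances [4] and with Wasserstein ambiguity [5]. Moreover, on the boundary of the ellipsoid and at a fixed value of $x^*Qx$, maximizing the regret is a quadratic problem with two quadratic constraints. Such problems enjoy strong duality over the complex field under mild conditions [6]. It is therefore natural to ask whether the regret of [3] is semidefinite representable for every $T$, or whether its two solved weightings are special.

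We show that they are special. A representation exists when $I,Q,T$ are linearly dependent, and it can exist only when they are linearly dependent up to a matrix of rank at most 18.

Nemirovski [7] asked whether every convex semialgebraic set is semidefinite representable, and Scheiderer [8] gave the first counterexamples. Later examples include separable quantum states [9], cones of curvature operators [10], copositive matrices [11], norm balls of cubic forms [12], and, in a recent preprint, hyperbolicity cones [13]. We follow Scheiderer's strategy, in the elementary form given by Fawzi [9]. A representation supplies sum-of-squares certificates [14], and magnifying them near a generic point makes them polynomial.

Two difficulties are particular to the regret. First, the general criterion in [9] needs a whole family of monomials with free coefficients. Here the nonquadratic term is one fixed rational function, and the estimator controls only a quadratic form. We must produce a nonnegative polynomial that is not a sum of squares from this small family, near every point of an open set. Second, the variance adds a strongly convex term, which cannot simply be subtracted from a representation. We remove it by a limiting argument.

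Section II sets up the problem. Section III proves the impossibility result, and Section IV constructs the representation in the dependent case. Section V treats estimators close to least squares, and Section VI applies the results to specific weightings.

## II. PROBLEM FORMULATION AND MAIN RESULTS

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$. For a Hermitian matrix $A$ we write $A[x]=x^*Ax$. In the model $y=Hx+w$, the matrix $H\in\mathbb F^{n\times m}$ has rank $m$, and $w$ has mean zero and covariance $C_w\succ0$. The parameter satisfies $T[x]\le L^2$ with $T\succ0$. Replacing $T$ by $T/L^2$ affects none of our hypotheses, so we take $L=1$.

Let $Q=H^*C_w^{-1}H$. As shown in [3], the regret of $\hat x=Gy$ is

$$\mathcal R(x,G)=\operatorname{Tr}(GC_wG^*)+\|(I-GH)x\|^2-\frac{\|x\|^2}{1+Q[x]}. \tag{1}$$

The minimax regret estimator minimizes the convex function

$$\rho(G)=\max_{T[x]\le1}\mathcal R(x,G). \tag{2}$$

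The function $s\mapsto\mathcal R(\sqrt s\,x,G)$ is convex, so the maximum is attained at $x=0$ or on the surface $X=\{x:T[x]=1\}$; this observation is from [3, Lemma 1]. On $X$, the fraction in (1) agrees with the homogeneous function

$$f(x)=\frac{\|x\|^2\,T[x]}{W[x]},\qquad W=T+Q,\qquad f(0)=0. \tag{3}$$

Hence, with $B=I-GH$, we have $\rho(G)\le\tau$ if and only if some $t\ge0$ satisfies

$$\operatorname{Tr}(GC_wG^*)+t\le\tau,\qquad \|Bx\|^2-tT[x]\le f(x)\ \text{ for all }x. \tag{4}$$

A set has a *semidefinite representation of size $k$* if it equals $\{\pi(\xi):\mathcal A(\xi)\succeq0\}$, where $\pi$ and $\mathcal A$ are affine and $\mathcal A$ takes values in the real symmetric $k\times k$ matrices. A function has such a representation if its epigraph does. We allow $\pi$ and $\mathcal A$ to depend on the model in any way. Complex LMIs are included, at twice the size.

Our results are stated in terms of

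$$r(Q,T)=\min\{\operatorname{rank}(\alpha I+\beta Q+\gamma T):(\alpha,\beta,\gamma)\in\mathbb R^3\setminus\{0\}\}. \tag{5}$$

If $r(Q,T)\ge19$, then $\rho$ has no representation (Theorem 1). If $r(Q,T)=0$, it has one of size $O(mn)$ (Theorem 2). If $r(Q,T)\ge19$ and $G$ is confined to a fixed neighborhood of the least-squares estimator, no bounded size suffices as the noise vanishes (Theorem 3).

These statements concern $\rho$ as a function of the full matrix $G$. They do not exclude special methods for its unconstrained minimizer, such as the reduction to diagonal estimators in [3]. Nor are they statements of computational hardness. With $t=\tau-\operatorname{Tr}(GC_wG^*)$, the second condition in (4) fails exactly when

$$\zeta^2\big((\|Bx\|^2-tT[x])W[x]-\|x\|^2T[x]\big)=1$$

has a solution $(x,\zeta)\in\mathbb F^m\times\mathbb R$. This equation involves only five quadratic forms, so for rational data its solvability is decidable in polynomial time [15, Corollary 1.6].

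## III. WORST-CASE REGRET WITH A GENERAL WEIGHTING

**Theorem 1:** Consider the model $y=Hx+w$ over $\mathbb R$ or $\mathbb C$, with $H$ of full column rank, $C_w\succ0$, and $T\succ0$. If $r(Q,T)\ge19$, then the worst-case regret $\rho$ has no semidefinite representation. More generally, no sequence of functions $\rho_j\ge\rho$ with representations of one fixed size converges pointwise to $\rho$.

We say that a family of real functions on a set has *order at most $N$* if all its members are sums of squares of elements of a single space of real functions of dimension at most $N$. No regularity is required of these functions. Diagonalizing a Gram matrix shows that $N$ squares always suffice. For a function $f$ on $\mathbb F^m$, let

$$\mathcal F(f)=\{f-A[\,\cdot\,]:A=A^*,\ A[x]\le f(x)\text{ for all }x\}.$$

Theorem 1 rests on the following statement, which is used again in Section V.

**Proposition 1:** Let $W\succ0$, $A_1$, $A_2$ be Hermitian matrices all of whose nontrivial real linear combinations have rank at least 19. Let $f(x)=A_1[x]A_2[x]/W[x]$ and $f(0)=0$. Then $\mathcal F(f)$ does not have finite order.

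*Proof of Theorem 1 and Proposition 1:* There are five parts. Part 1 deduces the theorem from the proposition. Part 2 shows that finite order forces local limits to be polynomial sums of squares. Parts 3–5 construct a local limit that is not.

### Part 1: From the regret to $\mathcal F(f)$

The first assertion below is the factorization argument of [14]. The second extends the lower semicontinuity of positive semidefinite rank [16, Theorem 2.12] to infinite families.

**Lemma 1:**

(a) Let $E\ne\emptyset$ have a representation of size $k$, and let $\ell_x$, $x\in X$, be affine functions that are nonnegative on $E$. Then the family $\{x\mapsto\ell_x(e):e\in E\}$ has order at most $k^2+1$.

(b) Let $\mathcal F_1,\mathcal F_2,\ldots$ have order at most $N$ on a common set. Then so does the family of all finite pointwise limits of sequences $F_j$ with $F_j\in\mathcal F_j$ for large $j$.

*Proof:* (a) Let $\xi_0$ be a relative interior point of $S=\{\xi:\mathcal A(\xi)\succeq0\}$. For $\xi$ in the affine hull of $S$, both points $\xi_0\pm\delta(\xi-\xi_0)$ lie in $S$ for small $\delta$. It follows that $\mathcal A(\xi)$ vanishes on $\ker\mathcal A(\xi_0)$. After restricting to the affine hull and deleting this kernel, we may assume $\mathcal A(\xi_0)\succ0$. Conic duality [1] then gives $Y_x\succeq0$ and $\nu_x\ge0$ such that

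$$\ell_x(\pi(\xi))=\operatorname{Tr}(Y_x\mathcal A(\xi))+\nu_x=\|\mathcal A(\xi)^{1/2}Y_x^{1/2}\|_F^2+(\sqrt{\nu_x})^2,\qquad \xi\in S.$$

The entries of $Y_x^{1/2}$ and $\sqrt{\nu_x}$, viewed as functions of $x$, span the required space.

(b) Let $\mathcal U_j$ be the space associated with $\mathcal F_j$, and fix a free ultrafilter on $\mathbb N$. Let $\mathcal U$ be the vector space of limits, along the ultrafilter, of pointwise bounded sequences $g_j\in\mathcal U_j$. The determinant formed by evaluating $N+1$ elements of $\mathcal U$ at $N+1$ points is a limit of zeros. Hence $\dim\mathcal U\le N$. If $F_j=\sum_{i=1}^Ng_{ji}^2$ converges pointwise, then each sequence $(g_{ji})_j$ is pointwise bounded. The limit of $F_j$ is therefore a sum of squares from $\mathcal U$. $\square$

Suppose that the functions $\rho_j\ge\rho$ have representations of size $k$ and converge to $\rho$. This includes the case $\rho_j=\rho$. Put

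$$G_{\rm LS}=Q^{-1}H^*C_w^{-1},\qquad G(B)=(I-B)G_{\rm LS},$$

so that $I-G(B)H=B$. Fix a matrix $B'$. For $x\in X$, let $\ell_x(G,\tau)$ be $\tau$ minus the first-order Taylor polynomial of $\mathcal R(x,\cdot)$ at $G(B')$. By convexity, $\ell_x$ is nonnegative on the epigraph of each $\rho_j$. With $\Delta=B-B'$,

$$\ell_x(G(B),\tau)=\tau-\mathcal R(x,G(B))+\operatorname{Tr}(\Delta Q^{-1}\Delta^*)+\|\Delta x\|^2. \tag{6}$$

A point $(G,\tau)$ with $\rho(G)\le\tau$ is the limit of the points $(G,\tau+\rho_j(G)-\rho(G))$ of these epigraphs. By Lemma 1, for every $B'$ the family $\{x\mapsto\ell_x(G,\tau):\rho(G)\le\tau\}$ has order at most $k^2+1$.

Now let $f$ be given by (3), and let $A[x]\le f(x)$ for all $x$. For large $s$, define

$$B'_s=sT^{1/2},\qquad B_s=(s^2I+T^{-1/2}AT^{-1/2})^{1/2}\,T^{1/2}. \tag{7}$$

Then $B_s^*B_s=s^2T+A$ and $B_s-B_s'=O(1/s)$. Let $G_s=G(B_s)$ and $\tau_s=\operatorname{Tr}(G_sC_wG_s^*)+s^2$. Condition (4) holds with $t=s^2$, so $\rho(G_s)\le\tau_s$. Taking $B'=B'_s$ in (6) gives

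$$\ell_x(G_s,\tau_s)=f(x)-A[x]+O(s^{-2}),\qquad x\in X.$$

Since $B'_s$ does not depend on $A$, Lemma 1(b) shows that $\mathcal F(f)$ has finite order on $X$. Extending each function $g$ on $X$ to $\sqrt{T[x]}\,g(x/\sqrt{T[x]})$, with value 0 at the origin, gives finite order on $\mathbb F^m$. The matrices $W,I,T$ are obtained from $I,Q,T$ by an invertible linear substitution, so this contradicts Proposition 1. It remains to prove the proposition.

### Part 2: Magnification near a generic point

The next lemma is a version of the arguments in [8] and [9]. We use two standard facts [17]. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function on Euclidean space is real analytic on a dense open set.

**Lemma 2:** Let $f$ be semialgebraic, and suppose that $\mathcal F(f)$ has finite order. Then every $x_0$ in a dense open subset of $\mathbb F^m$ has the following property. If $J:\mathbb R^p\to\mathbb F^m$ is real linear, $F_j\in\mathcal F(f)$, $\varepsilon_j\downarrow0$, and

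$$\varepsilon_j^{-4}F_j(x_0+\varepsilon_jJu)\to P(u)\in\mathbb R\quad\text{for all }u,$$

then $P$ is a sum of squares of polynomials.

*Proof:* There is a map $g:\mathbb F^m\to\mathbb R^N$ such that each $F\in\mathcal F(f)$ equals $g^\top\Gamma_Fg$ for some $\Gamma_F\succeq0$. The pairs $(\Gamma_F,F)$ lie in a finite-dimensional space, so finitely many of them span all the others. For these finitely many pairs, the equations $h^\top\Gamma_Fh=F(x)$ have a solution $h\in\mathbb R^N$ for every $x$. They thus have a semialgebraic solution $h(x)$. By linearity, $F=h^\top\Gamma_Fh$ for all $F\in\mathcal F(f)$.

Let $h$ be analytic near $x_0$. Consider the span of the germs at $u=0$ of the components of $h(x_0+Ju)$. Choose a basis $\phi_1,\ldots,\phi_l$ adapted to the order of vanishing, so that the lowest-order homogeneous terms $p_1,\ldots,p_l$ are linearly independent. Then

$$\phi_{ji}(u):=\varepsilon_j^{-\deg p_i}\phi_i(\varepsilon_ju)\to p_i(u).$$

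There are coefficients $c_{j\nu i}$, independent of $u$, such that for each $u$ and all large $j$,

$$\varepsilon_j^{-4}F_j(x_0+\varepsilon_jJu)=\sum_{\nu=1}^N\Big(\sum_{i=1}^lc_{j\nu i}\phi_{ji}(u)\Big)^2.$$

Choose $l$ points at which the evaluation matrix of $p_1,\ldots,p_l$ is invertible. The left side is bounded at these points, so the coefficients are bounded. Passing to a convergent subsequence proves the lemma. $\square$

### Part 3: A four-dimensional subspace

The substitution $x\mapsto W^{-1/2}x$ preserves ranks and order, so we may assume $W=I$. With $U=(A_1+A_2)/2$ and $V=(A_1-A_2)/2$,

$$f(x)=\frac{U[x]^2-V[x]^2}{\|x\|^2}, \tag{8}$$

and every nontrivial real combination of $I,U,V$ has rank at least 19.

**Lemma 3:** There is a nonempty open subset $\Omega$ of the unit sphere with the following property. For $x_0\in\Omega$, put $U_0=U-U[x_0]I$ and $V_0=V-V[x_0]I$. Then there are a two-dimensional subspace $\mathcal Z$ and a vector $v\notin\mathcal Z$, both orthogonal to $x_0$, such that:

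1. For $\zeta,a\in\mathbb F$, $z\in\mathcal Z$, and $u=av+z$,
$$U_0[\zeta x_0+u]=U_0[u],\qquad V_0[\zeta x_0+u]=\operatorname{Re}(\bar\zeta a). \tag{9}$$
2. $U_0[v]=1$, and $U_0$ is indefinite on $\mathcal Z$.
3. $\|v\|^2U_0[z]<\|z\|^2$ for all nonzero $z\in\mathcal Z$.

*Proof:* For a unit vector $\alpha\in\mathbb R^2$, let $\lambda(\alpha)$ be the seventh largest eigenvalue of $\alpha_1U+\alpha_2V$. Call $p\in\mathbb R^2$ *deep* if $\alpha\cdot p<\lambda(\alpha)$ for all unit $\alpha$. By compactness, the deep points form an open set. We show that it is nonempty by adapting the dimension count used for higher-rank numerical ranges in [18].

Let $\mathcal K\subset\mathbb R^3$ be the convex hull of the points $(\alpha,\lambda(\alpha))$. Suppose that $\mathcal K$ meets the ray $\{(0,0,s):s\le0\}$. Its lowest point $(0,0,s)$ on this ray is a boundary point of $\mathcal K$. By Carathéodory's theorem in a supporting plane, that point is a convex combination of three points $(\alpha^i,\lambda(\alpha^i))$, with weights $\theta_i$ and $\theta_1>0$. The matrices

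$$M_i=\theta_i\big(\alpha^i_1U+\alpha^i_2V-\lambda(\alpha^i)I\big)$$

have at most six positive eigenvalues each, and their sum is $-sI\succeq0$. The forms $M_2$ and $M_3$ are both nonpositive on a subspace of codimension at most 12, and $M_1$ is nonnegative there. Thus $\operatorname{rank}M_1\le6+12=18$, contrary to the hypothesis.

Strict separation of $\mathcal K$ from the ray now gives $d\in\mathbb R^2$ and $c\ge0$ with $d\cdot\alpha+c\lambda(\alpha)>0$ for all unit $\alpha$. Comparing $\alpha$ with $-\alpha$ shows that $c>0$. Hence $-d/c$ is deep.

Let $p$ be deep, and put $U_0=U-p_1I$ and $V_0=V-p_2I$. We claim the following.

$(*)$ If a subspace $S$ has codimension at most 6, then $\{(U_0[x],V_0[x]):x\in S,\ \|x\|=1\}$ contains a neighborhood of the origin. In particular, $x\mapsto(U_0[x],V_0[x])$ maps $S$ onto $\mathbb R^2$.

The set in $(*)$ is convex. This is the Toeplitz–Hausdorff theorem over $\mathbb C$, and Brickman's theorem [19] over $\mathbb R$, since $\dim S\ge3$. Every nontrivial combination of $U_0,V_0$ has at least seven positive eigenvalues, so it takes a positive value on $S$. The set therefore lies in no closed half-plane bounded by a line through the origin, which proves $(*)$.

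By $(*)$, the unit vectors $x_0$ for which $(U[x_0],V[x_0])$ is deep form a nonempty open set. Also by $(*)$, we can choose successively unit vectors $x_1,x_2,x_3$ at which $(U_0,V_0)$ takes values $(0,0)$, $(\delta,0)$, $(0,\delta')$ with $\delta,\delta'>0$, and with $x_j$ orthogonal to $x_i,U_0x_i,V_0x_i$ for $i<j$. For $x=x_1+x_2+x_3$, taking inner products with the $x_i$ shows that $x,U_0x,V_0x$ are independent. The Gram determinant of $x,Ux,Vx$ is thus a nonzero homogeneous polynomial. We let $\Omega$ consist of the unit vectors at which this determinant is nonzero and $(U[x_0],V[x_0])$ is deep.

Fix $x_0\in\Omega$ and take $p=(U[x_0],V[x_0])$. By independence, there is a vector $v'$ orthogonal to $x_0,U_0x_0$ with $x_0^*V_0v'=1/2$. We apply $(*)$ three times.

- Choose $v''$ orthogonal to $x_0,U_0x_0,V_0x_0,U_0v',V_0v'$, with $U_0[v'']=1-U_0[v']$ and $V_0[v'']=-V_0[v']$. Then $v=v'+v''$ satisfies $U_0[v]=1$, $V_0[v]=0$, and $x_0^*V_0v=1/2$.
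- Choose a unit vector $e_1$ orthogonal to $x_0,U_0x_0,V_0x_0,V_0v$, with $V_0[e_1]=0$ and $U_0[e_1]=-\gamma<0$.
- Choose a unit vector $e_2$ orthogonal to those four vectors and to $U_0e_1,V_0e_1$, with $V_0[e_2]=0$ and $U_0[e_2]=\eta$, where $0<4\eta<\min(\gamma,\|v\|^{-2})$.

Let $\mathcal Z=\operatorname{span}(e_1,e_2)$. The orthogonality relations give (9), and $v\notin\mathcal Z$ because $x_0^*V_0v\neq0$. For $z=z_1e_1+z_2e_2$ we have $U_0[z]=\eta|z_2|^2-\gamma|z_1|^2$, which is indefinite. Property 3 is clear when $U_0[z]\le0$. Otherwise $|z_1|<|z_2|/2$, and then

$$\|v\|^2U_0[z]<|z_2|^2/4<\|z\|^2.\qquad\square$$

### Part 4: A nonnegative polynomial that is not a sum of squares

Fix the objects supplied by Lemma 3, and write $u=av+z$ with $z\in\mathcal Z$.

**Lemma 4:** There are real numbers $b,c_0,c_1,c_2$, with $c_1,c_2>0$, such that

$$P(u)=(U_0[u]-b)^2+|a|^2\|u\|^2+c_2|a|^2-c_1\operatorname{Re}a+c_0 \tag{10}$$

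is nonnegative, while its restriction to real $a$ is not a sum of squares of real polynomials in $a$ and the real coordinates of $z$.

*Proof:* Let $\theta=\|v\|^2/2$ and $K(u)=\|u\|^2-2\theta U_0[u]$. By Lemma 3, $K$ is positive definite on $\mathcal Z$, and $K(v)=0$. Hence $K$ attains its minimum over $v+\mathcal Z$ at a point $u_*$, and

$$\psi:=K(u_*)-\theta^2<0.$$

For real $a$, homogeneity gives $K(u)-\theta^2a^2\ge\psi a^2$. With $b=U_0[u_*]+\theta$, we obtain

$$\begin{aligned}(U_0[u]-b)^2+a^2\|u\|^2&=(U_0[u]-b+\theta a^2)^2+a^2\big(K(u)-\theta^2a^2\big)+2\theta ba^2\\&\ge\psi a^4+2\theta ba^2,\end{aligned}$$

with equality at $u_*$. Define the remaining coefficients by

$$q(a):=c_2a^2-c_1a+c_0=-2\theta ba^2-\psi(4a-3)+\delta(a-1)^2.$$

Then $P(u_*)=0$, and for real $a$,

$$P(u)\ge(a-1)^2\big(\delta+\psi(a^2+2a+3)\big),\qquad P(u)\ge q(a).$$

For large $\delta$, the first bound is nonnegative on $|a|\le2$, the second is nonnegative on $|a|\ge2$, and $c_1,c_2>0$. For complex $a$, multiplying $u$ by a phase so that $a\ge0$ does not increase (10). Thus $P\ge0$.

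Now let $a$ be real, and suppose that $P=\sum_ig_i^2$, where necessarily $\deg g_i\le2$. The part of $P$ of degree four in $z$ is $U_0[z]^2$. The part of each $g_i$ that is quadratic in $z$ therefore vanishes on the null cone of the indefinite form $U_0[z]$, and so is a multiple of this form. The squares of the multipliers sum to one. After an orthogonal transformation of the $g_i$, we may assume

$$g_1=U_0[u]-b+h,$$

where $h,g_2,g_3,\ldots$ have degree at most one in $z$. Since $P-(U_0[u]-b)^2$ has no terms cubic in $z$, the polynomial $h$ depends on $a$ only. Consequently,

$$0\le P-g_1^2=a^2\|u\|^2+q(a)-2h(a)(U_0[u]-b)-h(a)^2. \tag{11}$$

For each $a$, the part of (11) that is quadratic in $z$, namely $a^2\|z\|^2-2h(a)U_0[z]$, must be nonnegative. Because $U_0$ takes both signs on $\mathcal Z$, this bounds $|h(a)|$ by a constant times $a^2$. Thus $h(a)=\theta'a^2$ for some $\theta'$. From $P(u_*)=0$ we get $g_1(u_*)=0$, so $\theta'=\theta$.

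The part of (11) of total degree four is then $a^2(K(u)-\theta^2a^2)$. Its value at $u_*$ is $\psi<0$, so (11) fails at large multiples of $u_*$. $\square$

### Part 5: The polynomial is a local limit

Write $P=P_4+P_2$, where

$$P_4(u)=U_0[u]^2+|a|^2\|u\|^2,\qquad P_2(u)=-2bU_0[u]+c_2|a|^2-c_1\operatorname{Re}a+b^2+c_0.$$

Since $c_2>0$, there is $c>0$ with $-P_2(u)\le2|b|\,|U_0[u]|+c$. Let $\Lambda=\max(2c,16b^2)$. We claim that

$$P_4(u)/s+P_2(u)+\Lambda(s-1)\ge0\qquad\text{for all }u\text{ and all }s\ge1. \tag{12}$$

Put $\omega=-P_2(u)$. The claim is clear if $\omega\le0$. If $0<\omega\le\Lambda$, we use $P_4\ge\omega$ to bound the left side below by $\omega(s^{-1}+s-2)\ge0$. If $\omega>\Lambda$, then

$$P_4/s+\Lambda s\ge2\sqrt\Lambda\,|U_0[u]|\ge8|b|\,|U_0[u]|\ge4(\omega-c)\ge2\omega\ge\omega+\Lambda.$$

This proves (12).

The function $f_0(x)=(U_0[x]^2-V_0[x]^2)/\|x\|^2$ differs from (8) by a Hermitian form. Let $\mathcal S$ be the subspace of vectors $x=\zeta x_0+u$ with $u=av+z$. By (9),

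$$f_0(x)+|a|^2\ge\frac{P_4(u)}{|\zeta|^2+\|u\|^2},$$

with equality when $\bar\zeta a$ is real. Define a Hermitian form on $\mathcal S$ by

$$E_\varepsilon(x)=|a|^2+\varepsilon^2\big(c_2|a|^2-2bU_0[u]\big)-\varepsilon^3c_1\operatorname{Re}(\bar\zeta a)+\varepsilon^4\big((b^2+c_0)|\zeta|^2+\Lambda\|u\|^2\big).$$

With $s=1+\varepsilon^2\|u\|^2$, direct substitution and (12) give

$$\varepsilon^{-4}(f_0+E_\varepsilon)(x_0+\varepsilon u)\ge P_4(u)/s+P_2(u)+\Lambda(s-1)\ge0. \tag{13}$$

The first inequality is an equality for real $a$. By homogeneity and continuity, $f_0+E_\varepsilon\ge0$ on all of $\mathcal S$.

Let $\Pi$ be the orthogonal projection onto $\mathcal S$. By compactness of the unit sphere,

$$F_\varepsilon(x)=f_0(x)+E_\varepsilon(\Pi x)+\varepsilon^5\|x\|^2+c_\varepsilon\|x-\Pi x\|^2$$

is nonnegative on $\mathbb F^m$ when $c_\varepsilon$ is large enough. Hence $F_\varepsilon\in\mathcal F(f)$. By (13), $\varepsilon^{-4}F_\varepsilon(x_0+\varepsilon u)\to P(u)$ as $\varepsilon\downarrow0$, for every $u$ with real $a$.

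If $\mathcal F(f)$ had finite order, the dense set of Lemma 2 would contain a point $\mu x_0$ with $\mu>0$ and $x_0\in\Omega$. Applying that lemma with $J(a,z)=\mu(av+z)$, $a\in\mathbb R$, would make $\mu^2P$ a sum of squares. This contradicts Lemma 4, and proves Proposition 1 and Theorem 1. $\square$

## IV. WORST-CASE REGRET WITH LINEARLY DEPENDENT $I$, $Q$, $T$

Suppose now that $r(Q,T)=0$. The span of $I,Q,T$ has dimension at most two and contains $W=T+Q$. We can therefore write

$$I=\alpha_0W+\alpha_1Z,\qquad T=\beta_0W+\beta_1Z$$

with real coefficients and a Hermitian $Z$. Then

$$f(x)=A_0[x]+\kappa\frac{|x^*Zx|^2}{W[x]}, \tag{14}$$

where $A_0=\alpha_0\beta_0W+(\alpha_0\beta_1+\alpha_1\beta_0)Z$ and $\kappa=\alpha_1\beta_1$. With $M=A_0+tT-B^*B$, the second condition in (4) becomes

$$M[x]+\kappa|x^*Zx|^2\ge0\qquad\text{whenever }W[x]=1. \tag{15}$$

Standard tools convert (15) to an LMI, in a way that depends on the sign of $\kappa$.

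First let $\kappa\ge0$. The argument in this case does not need $Z$ to be Hermitian. We show that (15) holds if and only if

$$M+\kappa(\bar\mu Z+\mu Z^*-|\mu|^2W)\succeq0\quad\text{for some }\mu\in\mathbb F. \tag{16}$$

Sufficiency follows from $|x^*Zx-\mu|^2\ge0$.

For necessity, change variables so that $W=I$. Let $Y_*$ minimize $\operatorname{Tr}(MY)+\kappa|\operatorname{Tr}(ZY)|^2$ over matrices $Y\succeq0$ of trace one, and put $\mu=\operatorname{Tr}(ZY_*)$. By first-order optimality, the range of $Y_*$ lies in the eigenspace of $M+\kappa(\bar\mu Z+\mu Z^*)$ for its smallest eigenvalue $\lambda$. The values of $x^*Zx$ on unit vectors of this eigenspace form a convex set, by the Toeplitz–Hausdorff theorem (an interval if $\mathbb F=\mathbb R$). One of these vectors therefore has $x^*Zx=\mu$. For it, $\lambda-\kappa|\mu|^2=M[x]+\kappa|x^*Zx|^2\ge0$, which is (16).

By a Schur complement, (16) is equivalent to the existence of $\mu$ and $\nu$ with

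$$|\mu|^2\le\nu,\qquad\begin{bmatrix}A_0+tT+\kappa(\bar\mu Z+\mu Z^*-\nu W)&B^*\\B&I\end{bmatrix}\succeq0. \tag{17}$$

Next let $\kappa<0$. Since $\kappa Z[x]^2=\min_{\mu\in\mathbb R}\kappa(2\mu Z[x]-\mu^2)$, condition (15) says that

$$M+2\kappa\mu Z-\kappa\mu^2W\succeq0\quad\text{for all }\mu\in\mathbb R.$$

A quadratic Hermitian matrix polynomial is positive semidefinite on $\mathbb R$ if and only if it equals $(R_0+\mu R_1)^*(R_0+\mu R_1)$ for some complex matrices $R_0,R_1$ [20]. Form the Gram matrix of $[R_0\ R_1]$ and take a Schur complement. This shows that (15) is equivalent to the existence of $S=-S^*$ with

$$\begin{bmatrix}A_0+tT&\kappa Z+S&B^*\\ \kappa Z-S&-\kappa W&0\\B&0&I\end{bmatrix}\succeq0. \tag{18}$$

For real data, $S$ may be replaced by its real part.

The variance constraint in (4) is a convex quadratic inequality, and hence an LMI of size $O(mn)$. We have proved the following result.

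**Theorem 2:** Consider the model $y=Hx+w$ over $\mathbb R$ or $\mathbb C$, with $H$ of full column rank, $C_w\succ0$, and $T\succ0$. If $I,Q,T$ are linearly dependent, then $\rho$ has a semidefinite representation of size $O(mn)$. Explicitly, with $B=I-GH$, we have $\rho(G)\le\tau$ if and only if there is $t\ge0$ such that $\operatorname{Tr}(GC_wG^*)+t\le\tau$ and

- (17) is feasible, when $\kappa\ge0$;
- (18) is feasible, when $\kappa<0$.

The theorem covers every positive definite $T=\alpha I+\beta Q$. It covers every $T\succ0$ when $Q$ is a multiple of $I$.

## V. WORST-CASE REGRET NEAR THE LEAST-SQUARES ESTIMATOR

The proof of Theorem 1 uses estimators of large norm. We now show that at low noise the obstruction also appears near the estimators of practical interest.

Let $C_w=\sigma^2C_0$ and $Q_0=H^*C_0^{-1}H$, with $H,C_0,T$ fixed. The least-squares matrix $G_{\rm LS}$ does not depend on $\sigma$. For a fixed $\delta>0$, let

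$$\mathcal E_\sigma=\{(G,\tau):\|G-G_{\rm LS}\|\le\delta,\ \rho(G)\le\tau\}.$$

We first locate the minimax regret estimator. Any $G$ can be written as $G(B)+G_0$ with $B=I-GH$ and $G_0H=0$. The only effect of $G_0$ on the regret is to add $\operatorname{Tr}(G_0C_wG_0^*)$, so the minimizer has $G_0=0$. For the minimizer and $x\in X$, we also have

$$\|Bx\|^2\le\rho(G_{\rm LS})+f(x)=\sigma^2\operatorname{Tr}Q_0^{-1}+f(x)=O(\sigma^2).$$

It thus lies within $O(\sigma)$ of $G_{\rm LS}$.

Suppose that $\mathcal E_\sigma$ has a representation of size $k$ along a sequence $\sigma\to0$. On $X$,

$$\sigma^{-2}f(x)=\frac{\|x\|^2T[x]}{\sigma^2T[x]+Q_0[x]}\ \longrightarrow\ f_*(x):=\frac{\|x\|^2T[x]}{Q_0[x]}$$

uniformly. Let $\eta_\sigma=\max_X|f_*-\sigma^{-2}f|$. Given a Hermitian $A$ with $A[x]\le f_*(x)$ for all $x$, take $s=\sigma^{-1/2}$ in (7) and set

$$B'=\sigma B_s',\qquad G=G(\sigma B_s),\qquad\tau=\operatorname{Tr}(GC_wG^*)+\sigma^2(s^2+\eta_\sigma).$$

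Then $G-G_{\rm LS}=O(\sqrt\sigma)$, and (4) holds with $t=\sigma^2(s^2+\eta_\sigma)$. Hence $(G,\tau)\in\mathcal E_\sigma$ for small $\sigma$. By (6),

$$\sigma^{-2}\ell_x(G,\tau)=\sigma^{-2}f(x)+\eta_\sigma-A[x]+O(s^{-2})\ \longrightarrow\ f_*(x)-A[x].$$

As in Part 1, Lemma 1 now gives $\mathcal F(f_*)$ finite order. If $r(Q_0,T)\ge19$, this contradicts Proposition 1 with $W=Q_0$, $A_1=I$, and $A_2=T$. We obtain the following theorem.

**Theorem 3:** Consider the model $y=Hx+w$ over $\mathbb R$ or $\mathbb C$, with $H$ of full column rank, $C_w=\sigma^2C_0\succ0$, $T\succ0$, and $r(Q_0,T)\ge19$. For every $\delta>0$ and every $k$, there is $\sigma_0>0$ such that for $0<\sigma<\sigma_0$:

1. the minimax regret estimator satisfies $\|G-G_{\rm LS}\|\le\delta$;
2. the restriction of $\rho$ to this ball has no semidefinite representation of size $k$.

## VI. EXAMPLES

*Power weightings.* Let $T=Q^p$ with real $p\notin\{0,1\}$. A nontrivial combination $\alpha+\beta s+\gamma s^p$ has at most two positive zeros. If $Q$ has at least 21 distinct eigenvalues, then $r(Q,T)\ge19$. For such models, the weightings $T=I$ and $T=Q$ solved in [3] are the only powers of $Q$ with a representable regret. In particular, commutation of $T$ and $Q$ is not sufficient.

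*Spectral rules.* Let $\varphi:(0,\infty)\to(0,\infty)$. The rule $T=\varphi(Q)$ gives a representable regret in every model if and only if $\varphi$ is affine. Sufficiency is Theorem 2. If $\varphi$ is not affine, choose $s_1,s_2,s_3$ so that the vectors $(1,s_i,\varphi(s_i))$ are independent. Let $Q$ have each $s_i$ as an eigenvalue of multiplicity 19, and apply Theorem 1.

*Identical channels.* Replacing $H,C_w,T$ by block diagonal matrices with $N$ identical blocks multiplies $r(Q,T)$ by $N$. For $N\ge19$ the classification is therefore exact: the regret is representable if and only if $I,Q,T$ are linearly dependent.

*Generic weightings.* Let $m\ge20$, and let $Q$ have simple eigenvalues. If $r(Q,T)\le m-2$, then $T+\beta Q$ has a repeated eigenvalue for some real $\beta$. Matrices with a repeated eigenvalue have codimension at least two, so such $T$ form a null set. Theorem 1 thus applies to almost every $T\succ0$.

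*Denoising.* Let $Q=qI$, and let $T$ have eigenvalues $\lambda_i$. Here $f(x)=\|x\|^2-q\|x\|^4/W[x]$, and (18) applies. The unconstrained minimizer can also be found directly. By [3, Theorem 1], $B$ may be taken diagonal in an eigenbasis of $T$, with entries $1-d_i$. In this basis $f$ is concave and homogeneous in the variables $|x_i|^2$, so (4) need only be checked on the basis vectors. This gives

$$d_i=\max\Big(0,\ 1-\sqrt{t\lambda_i+\lambda_i/(\lambda_i+q)}\Big),$$

where $t\ge0$ minimizes $t+\sum_id_i^2/q$.

*A rank condition is needed.* For $m\ge3$, let $Q=\operatorname{diag}(1,1,2,\ldots,2)$ and $T=\operatorname{diag}(1,3,2,\ldots,2)$. Then $I,Q,T$ are independent, $r(Q,T)=1$, and

$$f(x)=\frac{W[x]}8+\frac{|x_1|^2+|x_2|^2}4+\frac{|\bar x_1x_2|^2}{2W[x]}.$$

This has the form (14) with $\kappa=1/2$ and a non-Hermitian $Z$, so (17) gives a representation of $\rho$. The hypothesis of Theorem 1 therefore cannot be weakened to linear independence, however large $m$ is.

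## VII. CONCLUSION

We determined, up to a perturbation of bounded rank, when the worst-case regret of a linear estimator over an ellipsoid is semidefinite representable. Linear dependence of $I$, $Q$, $T$ is sufficient, and dependence modulo a matrix of rank at most 18 is necessary. The worst-case MSE, by contrast, is representable for every weighting.

Two questions remain open. We have not classified the models with $1\le r(Q,T)\le18$, and we do not claim that 19 is the best threshold. Also, Theorem 3 shows that the size required on a bounded set of estimators diverges as the noise vanishes. It does not decide whether that size can be infinite for one fixed model.
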